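\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Om}{{\bs\Omega}}
\newcommand{\La}{{\bs\Lambda}}
\newcommand{\om}{{\bs\omega}}
\newcommand{\cH}{{\bs{\mathcal H}}}
\newcommand{\cP}{{\bs{\mathcal P}}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\z}{{\bs z}}
\newcommand{\y}{{\bs y}}
\newcommand{\x}{{\bs x}}
\newcommand{\h}{{\bs h}}
\newcommand{\ba}{{\bs a}}
\newcommand{\bj}{{\bs j}}
\newcommand{\bl}{{\bs l}}
\newcommand{\bq}{{\bs q}}
\newcommand{\X}{{\bs X}}
\newcommand{\Z}{{\bs Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
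\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Uniform and Local Restoration Guarantees of Image Inpainting\\ via Low Rank Patch Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patch-based inpainting methods collect similar patches into groups and minimize the sum of the nuclear norms of the resulting matrices. The guarantee of Cai, Choi, Li and Yin for this model requires an incoherent image, groups fixed before sampling, and patches whose side is proportional to the side $N$ of the image. This paper removes all three requirements. We show that one random set of pixels works simultaneously for all images and all groupings that satisfy an explicit counting condition, so the groups may be computed from the observations. In the earlier setting, $O(\bar r\log(2\bar r)\log N)$ samples suffice, where $\bar r\geq1$ bounds the average rank of a group, and the noise amplification drops from order at least $N$ to a constant. For small patches grouped inside search windows the guarantee is local: the effect of a departure from the low rank model decays exponentially with distance. The sample size is optimal up to a constant for small windows, and up to one logarithm in general.
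\end{abstract}

\section{Introduction}

Image inpainting asks for the values of an image at pixels that were lost or never measured. Many successful restoration methods rest on self-similarity: a small patch of a natural image tends to resemble other patches of the same image \cite{BCM}. A matrix whose columns are similar patches is close to having low rank, and this can be promoted with the nuclear norm \cite{Gu,Ji}.

Let $\z^*$ be an $N\times N$ image on the grid $\Om$. Let $\La=(\x_1,\dots,\x_m)$ consist of independent uniform samples from $\Om$, and write $\cP_\La\z=(\z(\x_1),\dots,\z(\x_m))$. We observe a vector $\y$ with $\|\cP_\La\z^*-\y\|_2\leq\sqrt m\,\delta$. Given nonempty, possibly overlapping groups $\Om_1,\dots,\Om_K\subseteq\Om$ of patch positions, let $\cH_k(\z)$ be the matrix whose columns are the $n\times n$ patches of $\z$ at the positions in $\Om_k$. The restored image is a solution of
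\begin{equation}\label{prob}
\min_{\z}\ \sum_{k=1}^K\nuc{\cH_k(\z)}\quad\text{subject to}\quad\|\cP_\La\z-\y\|_2\leq\sqrt m\,\delta .
\end{equation}

Cai, Choi, Li and Yin \cite{CCLY} gave the first restoration guarantee for \eqref{prob}. They fix an image and $K$ groups of size $N_p$, with $n^2,N_p\geq c_sN^2$ for a constant $c_s>0$. Let $r$ be the sum of the ranks of the matrices $\cH_k(\z^*)$, and let $\nu$ be the incoherence of the block diagonal matrix that they form. Let $M$ be the largest ratio between the numbers of occurrences of two pixels in that matrix. Their theorem states that, with probability at least $1-4N^{-8}$,
\begin{equation}\label{old}
C(c_s)\,M\nu\frac rK\log^2N\leq m\leq N^2
\quad\Longrightarrow\quad
\|\z-\z^*\|_2\leq C\big(MK\max\{n^2,N_p\}\big)^{1/2}N\delta .
\end{equation}
In particular the restoration is exact when $\delta=0$.

The method is normally used outside these hypotheses. The groups are computed from a preliminary reconstruction, as in the experiments of \cite{CCLY}, and so they depend on $\La$. The patches are small. The low rank model holds only approximately, and only in parts of the image. We prove a guarantee that allows for each of these features and also sharpens \eqref{old}.
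\begin{itemize}
\item \emph{Uniformity.} One event of probability at least $1-N^{-8}$ serves all images, patch sizes and groupings that obey a counting condition. No incoherence is assumed, and the ranks need only be approximately low (Theorem \ref{thm:main}).
\item \emph{Better bounds.} In the setting of \eqref{old} with $M=O(1)$, the sample size becomes $O(\bar r\log(2\bar r)\log N)$ with $\bar r=\max\{1,r/K\}$. The error becomes $O(N\delta)$, which is optimal and smaller by a factor of order $\sqrt K N$ (Corollary \ref{cor}).
\item \emph{Locality.} When the groups lie in search windows, the error at a given place is governed by the nearby groups, and distant groups are damped exponentially (Theorem \ref{thm:local}).
\end{itemize}
Proposition \ref{prop:sharp} gives lower bounds. It also shows that incoherence cannot replace the counting condition once the groups depend on $\La$.

\subsection{Key observation and overview of related works}

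A dual certificate is built for one image and one grouping, and there are far too many groupings for a union bound. Our key observation is that the grouping can be eliminated before any probability is used. Let $\h$ be the restoration error and let $c(\om)$ count the occurrences of the pixel $\om$ in all groups. Summing each $\cH_k(\h)$ along its antidiagonals shows that $\sum_k\nuc{\cH_k(\h)}$ controls a Fourier $\ell_1$ norm of the product $c\h$. The weight $c$ may be irregular and may depend on $\La$, but $c\h$ vanishes wherever $\h$ does. So it is enough to have a sampling inequality for the Fourier $\ell_1$ norm, and that inequality does not involve the groups.

The closest earlier results, apart from \cite{CCLY}, are the following.
\begin{itemize}
\item \emph{Matrix completion.} For a fixed incoherent matrix with independently sampled entries, the theory begun in \cite{CR} has recently reached the optimal rate, with a single logarithm \cite{Hariri,Yan}. Gross \cite{Gross} observed that incoherence is unnecessary when the sampling basis has small operator norm, and Liu \cite{Liu} obtained uniform recovery for such bases with six logarithmic factors. For one fixed grouping of large patches, the removal of $\nu$ is in the spirit of these two papers. Their basis, however, is fixed before sampling, while ours changes with the grouping.

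\item \emph{Hankel matrix completion.} Chen and Chi \cite{CC} treat a fixed incoherent signal with four logarithmic factors. Ye, Kim, Jin and Lee \cite{Ye} need two in the wrap-around case. Both noise bounds lose powers of the signal length. Guarantees without incoherence are known for Gaussian measurements \cite{CQXY,Wu}. All of these concern one prescribed Hankel matrix.

\item \emph{Random Fourier sampling.} Following Rudelson and Vershynin \cite{RV}, Bourgain \cite{Bourgain}, and Haviv and Regev \cite{HR}, Burstein, Iosevich and Krause \cite{BIK} showed that $O(s\log(2s)\log(2eN/s))$ random rows of the $N\times N$ Fourier matrix give a restricted isometry of order $s$. Their method is entropic descent; see also \cite{BIK2}. Lemmas \ref{lem:descent} and \ref{lem:sampling} below are a one-sided variant of that result and use the same method. We prove them in the form needed here, and claim no novelty for the method or for its logarithmic factors.
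\end{itemize}

\subsection{Organization and notation of paper}

Section \ref{sec:main} describes the model and states the results. Section \ref{sec:proof} proves the two theorems, Section \ref{sec:examples} constructs the examples behind the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

We write $[N]=\{0,\dots,N-1\}$ and $\Om=[N]^2$, with $N\geq2$. Products of functions on $\Om$ are pointwise. For $Q\subseteq\Om$ we put
\[
\|f\|_Q^2=\sum_{\om\in Q}f(\om)^2,\qquad \|f\|_{\La,Q}^2=\sum_{i:\,\x_i\in Q}f(\x_i)^2 .
\]
The singular values of a matrix $\X$ are $\sigma_1(\X)\geq\sigma_2(\X)\geq\cdots$, and $\nuc\X$ and $\fro\X$ are its nuclear and Frobenius norms. A plane wave is a function $\x\mapsto e^{\ii\bs\xi\cdot\x}$ with $\bs\xi\in\RR^2$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\section{Model and main results}\label{sec:main}

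Fix a boundary condition $\beta:[2N-1]\to[N]$. It satisfies $\beta(t)=t$ for $t<N$. For $t\geq N$ it is given by $t-N$ (periodic), or by $2N-1-t$ or $2N-2-t$ (the two symmetric conditions). We let $\beta$ act on each coordinate, and for $1\leq n\leq N$ we set
\[
\cH_k(\z)=\big(\z(\beta(\bj+\bl))\big)_{\bj\in[n]^2,\ \bl\in\Om_k}.
\]
Discarding the patches that cross the boundary is the special case in which no group uses them. Thus every boundary condition listed in \cite{CCLY} is included.

A \emph{patch model} consists of the patch size $n$, the groups $\Om_1,\dots,\Om_K$, and integers $r_1,\dots,r_K\geq0$ with $r=\sum_kr_k\geq1$. The $r_k$ are target ranks and are not used by \eqref{prob}. The departure of $\z^*$ from the model is measured by
\[
\tau_k=\sum_{i>r_k}\sigma_i\big(\cH_k(\z^*)\big).
\]
The occurrence counts are
\[
c_k(\om)=\#\{(\bj,\bl)\in[n]^2\times\Om_k:\beta(\bj+\bl)=\om\},\qquad c=\sum_{k=1}^Kc_k .
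\]
Let $c_{\min}$ and $c_{\max}$ be the extreme values of $c$ on $\Om$, and let $M=c_{\max}/c_{\min}$.

Next fix an integer $1\leq W\leq N$. A \emph{cell} is a nonempty set $Q=\Om\cap(W\bq+[W]^2)$ with $\bq\in\ZZ^2$. The $\lceil N/W\rceil^2$ cells partition $\Om$. Group $k$ \emph{meets} $Q$ if $c_k$ is not identically zero on $Q$, and $\cK_Q$ is the set of such $k$. Put
\[
D=\max_k\#\{Q:k\in\cK_Q\},\qquad R=\max_Q\sum_{k\in\cK_Q}r_k .
\]
So each group meets at most $D$ cells, and $R$ is the largest total rank seen from one cell. Our only assumption is the following, with a parameter $s\geq1$.

\begin{assump}\label{assump}
The patch model is \emph{$(W,s)$-admissible}, that is,
\begin{equation}\label{adm}
D^2RW^2\leq s\,c_{\min}.
\end{equation}
\end{assump}

In particular $c_{\min}>0$. The objective of \eqref{prob} is then a norm, so a solution exists. We call a model \emph{$W$-local} if $n\leq W$ and each $\Om_k$ lies in a search window $\ba_k+[W]^2\subseteq\Om$.

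\begin{rmk}\label{rmk}
Suppose that all groups have size $N_p$. Then $\sum_\om c(\om)=Kn^2N_p$, so $c_{\min}\geq Kn^2N_p/(MN^2)$. There are two main cases.
\begin{itemize}
\item For arbitrary groups take $W=N$. Then $D=1$ and $R=r$, and \eqref{adm} holds whenever
\begin{equation}\label{global}
M\,\frac rK\,\frac{N^4}{n^2N_p}\leq s .
\end{equation}
\item In a $W$-local model, the pixels of a group lie in a product of two (possibly cyclic) intervals of length at most $2W-1$, so $D\leq16$. Suppose that $r_k\leq r_0$ for all $k$, and that the windows are evenly spread, in the sense that $|\cK_Q|\leq\alpha KW^2/N^2$ for all $Q$ and some $\alpha\geq1$. Then \eqref{adm} holds with $s=256\,\alpha Mr_0W^4/(n^2N_p)$.
\end{itemize}
\end{rmk}

\begin{thm}[Uniform guarantee]\label{thm:main}
There is an absolute constant $C_*$ with the following property. Let $1\leq W\leq N$, $s\geq1$ and
\begin{equation}\label{samples}
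m\geq C_*\,\frac{N^2}{W^2}\,s\,\big(\log(2s)\log(2W)+\log N\big).
\end{equation}
Then $\La$ satisfies the following with probability at least $1-N^{-8}$. For every $(W,s)$-admissible patch model, every image $\z^*$, every $\delta\geq0$ and every $\y$ with $\|\cP_\La\z^*-\y\|_2\leq\sqrt m\,\delta$, each solution $\z$ of \eqref{prob} obeys
\begin{equation}\label{bound}
\sum_Q\|\z-\z^*\|_Q\leq192\,M\frac{N^2}{W}\,\delta+\frac1{\sqrt{Rc_{\min}}}\sum_{k=1}^K\tau_k .
\end{equation}
In particular, if $\delta=0$ and $\operatorname{rank}\cH_k(\z^*)\leq r_k$ for all $k$, then $\z^*$ is the unique solution.
\end{thm}

The model, the image and the noise may all be chosen after $\La$ is seen. The theorem therefore applies to groups found by block matching on a preliminary reconstruction, and to every round of a method that regroups repeatedly, provided that \eqref{adm} holds. For given target ranks this can be checked by counting.

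For $W=N$ the left side of \eqref{bound} is $\|\z-\z^*\|_2$. In general it is at least $\|\z-\z^*\|_1/W$, so the noise contributes at most $192M\delta$ to the mean absolute error. In \cite{CCLY} repeated samples of a pixel are added together, which can only increase $\|\cP_\La(\z-\z^*)\|_2$. Our proof applies to that convention without change.

For the local guarantee we impose the noise level at each sample:
\begin{equation}\label{probinf}
\min_{\z}\ \sum_{k=1}^K\nuc{\cH_k(\z)}\quad\text{subject to}\quad\|\cP_\La\z-\y\|_\infty\leq\delta .
\end{equation}
For $\delta=0$ this is the same problem as \eqref{prob}. Let $d$ be the $\ell_1$ distance on $\Om$, taken on the torus if $\beta$ is periodic.

\begin{thm}[Local guarantee]\label{thm:local}
Under \eqref{samples}, $\La$ satisfies the following with probability at least $1-N^{-8}$. For every $(W,s)$-admissible and $W$-local patch model, and all $\z^*,\y,\delta$ with $\|\cP_\La\z^*-\y\|_\infty\leq\delta$, each solution $\z$ of \eqref{probinf} obeys
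\begin{equation}\label{localbound}
\frac1W\|\z-\z^*\|_Q\leq CM\delta+\frac1{W\sqrt{Rc_{\min}}}\sum_{k=1}^K\exp\Big(-\frac{d(\om_0,\ba_k)}{100W}\Big)\tau_k
\end{equation}
for every cell $Q$ and every $\om_0\in Q$.
\end{thm}

As an illustration, suppose that $\z^*$ is a linear combination of $r_0$ plane waves, such as a periodic texture, on an $\ell_1$ ball of radius $\rho$ about $\om_0$ that lies inside the image. Let it be arbitrary elsewhere, and take $r_k=r_0$. Then $\tau_k=0$ whenever $d(\om_0,\ba_k)\leq\rho-4W$, however the patches were matched. Every remaining term of the sum in \eqref{localbound} is damped exponentially in $\rho/W$.

In the second case of Remark \ref{rmk}, both theorems apply as soon as
\[
1\geq\frac m{N^2}\geq C\alpha M\,\frac{r_0W^2}{n^2N_p}\big(\log^2(2W)+\log N\big),
\]
since this forces $s\leq W^2$. If $\alpha$, $M$ and $W/n$ are bounded, the required fraction of pixels is $O\big(r_0(\log^2(2n)+\log N)/N_p\big)$. This allows patches whose size is only polylogarithmic in $N$.

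The first case of Remark \ref{rmk} gives the direct improvement of \eqref{old}.

\begin{cor}\label{cor}
Let $s\geq1$ and $m\geq Cs\log(2s)\log N$. With probability at least $1-N^{-8}$, the following holds for all patch models with groups of a common size $N_p$ that satisfy \eqref{global}, and all images with $\operatorname{rank}\cH_k(\z^*)\leq r_k$ for every $k$. If $\|\cP_\La\z^*-\y\|_2\leq\sqrt m\,\delta$, then each solution of \eqref{prob} obeys
\[
\|\z-\z^*\|_2\leq192\,MN\delta .
\]
\end{cor}

To see that this contains \eqref{old}, recall that in \cite{CCLY} every row of the block diagonal matrix of left singular vectors has squared norm at most $\nu r/(Kn^2)$. Averaging over all rows gives $\nu\geq1$, and averaging over one nonzero block gives $\nu r/K\geq1$. Hence $s=c_s^{-2}M\nu r/K$ is at least $1$ and satisfies \eqref{global}. With $C(c_s)=Cc_s^{-2}$, the hypothesis of \eqref{old} reads $Cs\log^2N\leq m\leq N^2$. It forces $s\leq N^2$ and so implies the hypothesis of the corollary. Finally $M\leq c_s^2s\leq n^2$, so $M\leq(MK\max\{n^2,N_p\})^{1/2}$.

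\begin{prop}[Lower bounds]\label{prop:sharp}
Let the boundary condition be periodic.
\begin{enumerate}
\item[(a)] For each $\Gamma\geq1$ there is $c_\Gamma>0$ with the following property. Let $p\geq2$ divide $W$, let $W$ divide $N$, and put $s=64p^2$. There are a fixed $(W,s)$-admissible, $W$-local model with $M=1$ and a fixed image such that, if $\delta=0$ and
\[
m\leq c_\Gamma\frac{N^2}{W^2}\,s\log N,
\]
then \eqref{bound} fails with probability at least $1/N$, even after its right side is multiplied by $\Gamma$.
\item[(b)] Take any $\La$, any $\delta$, and any model with $c_{\min}>0$ and all $r_k\geq1$. There are $\z^*$ and $\y$ as in Theorem \ref{thm:main}, with all $\tau_k=0$, for which the solution of \eqref{prob} has error $\delta$ at every pixel.
\item[(c)] Let $N_p$ divide $N^2$ and let $8n^2N_p\leq N^2$. For every $\La$ with $m\leq N^2/2$, there is a partition of $\Om$ into groups of size $N_p$ for which the constant image $\z^*=\bs1$ does not solve \eqref{prob} with $\delta=0$. Here $M=\nu=1$ and every group has rank one.
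\end{enumerate}
\end{prop}

By (a), the sample size \eqref{samples} has the optimal order whenever $\log(2s)\log(2W)=O(\log N)$. This covers bounded $s$, and also all windows $W\leq e^{\sqrt{\log N}}$ in the relevant range $s=O(W^2)$. Otherwise the gap is at most a factor $O(\log(2s))$. By (b), the noise term has the optimal order for bounded $M$.

Part (c) locates the threshold for unrestricted data-dependent groups. With $m=\lfloor N^2/2\rfloor$, some partition fails on the constant image if $n^2N_p\leq N^2/8$. By Corollary \ref{cor}, with high probability every partition succeeds on it if $n^2N_p\geq CN^2\log^2N$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:local}}\label{sec:proof}

We first attach a Fourier $\ell_1$ norm to each cell. For $t\in[N]$, let $t'$ denote $t+N$, $2N-1-t$ or $2N-2-t$, according to the three choices of $\beta$. Put
\[
\gamma(\om)=2^{-\#\{i\in\{1,2\}:\ \omega_i'=\omega_i\}}.
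\]
This equals $1$ except on the last row and column under the third boundary condition. For a cell $Q$, let $\Phi_Q$ be the list of the $J=16W^2$ functions
\[
\pm\gamma(\om)\cos(\pi\bq\cdot\om/W),\qquad\pm\gamma(\om)\sin(\pi\bq\cdot\om/W),\qquad\bq\in[2W]^2,
\]
restricted to $Q$. They take values in $[-1,1]$ and span $\RR^Q$. Let $\|\cdot\|_{\Phi_Q}$ be the norm on $\RR^Q$ whose unit ball is their convex hull $\operatorname{conv}\Phi_Q$. We apply it to images by restriction to $Q$. It does not depend on the patch model.

\subsection{Eliminating the groups}

The next lemma starts from the classical fact that a convolution of two $\ell_2$ sequences has an integrable Fourier transform.

\begin{lem}\label{lem:transfer}
For every patch size, every group $\Om_k$, every image $\h$ and every cell $Q$,
\[
\|c_k\h\|_{\Phi_Q}\leq12\,\nuc{\cH_k(\h)} .
\]
\end{lem}

\begin{proof}
Let $\X=\cH_k(\h)$ and define $F(\x)=\sum_{\bj+\bl=\x}\X(\bj,\bl)$ for $\x\in\ZZ^2$. Write the singular value decomposition as $\X=\sum_i\sigma_iu_iv_i^T$, and extend $u_i$ and $v_i$ by zero to $\ZZ^2$. Then $F=\sum_i\sigma_i\,u_i*v_i$. With the normalized measure on $[0,2\pi]^2$, Cauchy--Schwarz and Parseval give
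\begin{equation}\label{wiener}
F(\x)=\int\widehat F(\bs\xi)e^{\ii\bs\xi\cdot\x}\,d\bs\xi,\qquad
\int|\widehat F|\leq\sum_i\sigma_i\int|\widehat u_i||\widehat v_i|\leq\nuc\X .
\end{equation}
The sum of the entries $\X(\bj,\bl)$ with $\beta(\bj+\bl)=\om$ is $c_k(\om)\h(\om)$. Since $F$ vanishes outside $[2N-1]^2$, this means
\[
c_k(\om)\h(\om)=\gamma(\om)\big[F(\omega_1,\omega_2)+F(\omega_1',\omega_2)+F(\omega_1,\omega_2')+F(\omega_1',\omega_2')\big],
\]
where $\gamma$ corrects for points that are listed more than once. The map $t\mapsto t'$ is affine. By \eqref{wiener}, the bracket is therefore a superposition of plane waves in $\om$ with total coefficient mass at most $4\nuc\X$.

It remains to move the frequencies to a grid. Fix $\xi\in\RR$. On the cyclic group $\ZZ_{2W}$, let $u(t)=e^{\ii\xi t}$ for $-W<t\leq W$, and let $v(t)=W^{-1}e^{\ii\xi t}$ on $[W]$ and $v=0$ elsewhere. The cyclic convolution $u*v$ equals $e^{\ii\xi t}$ for $t\in[W]$. By Cauchy--Schwarz and Parseval, its expansion $\sum_{q\in[2W]}b_qe^{\ii\pi qt/W}$ has $\sum_q|b_q|\leq\|u\|_2\|v\|_2=\sqrt2$.

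Taking products and translating, every plane wave agrees on $Q$ with a combination of the functions $e^{\ii\pi\bq\cdot\om/W}$ of coefficient mass at most $2$. So $c_k\h/\gamma$ has such an expansion on $Q$ with mass at most $8\nuc\X$. Taking real parts costs a factor $\sqrt2$, and $8\sqrt2<12$.
\end{proof}

\subsection{A sampling inequality on one cell}

This subsection contains all the probability in the proof. It combines entropic descent \cite{BIK}, a decomposition into level sets as in \cite{Bourgain,HR}, and the double sample argument of Vapnik and Chervonenkis \cite{VC}.

\begin{lem}\label{lem:descent}
Let $Y$ be a finite set and let $\phi_1,\dots,\phi_J:Y\to[-1,1]$. For $v\in\RR^Y$ put
\[
g_v=\frac{\sum_ie^{\langle v,\phi_i\rangle}\phi_i}{\sum_ie^{\langle v,\phi_i\rangle}} .
\]
For every $f$ in the convex hull of the $\phi_i$ there are $w_0,w_1,\ldots\in\ZZ^Y$ such that
\[
\|f-g_{2^{-j}w_j}\|_\infty\leq2^{-j}\quad\text{for all }j\geq0,\qquad\sum_{j\geq0}4^{-j}\|w_j\|_1\leq4\log J .
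\]
\end{lem}

\begin{proof}
Let $\Psi(v)=\log\sum_ie^{\langle v,\phi_i\rangle}-\langle v,f\rangle$. Then $\Psi(0)=\log J$, and $\Psi\geq0$ because $\langle v,f\rangle\leq\max_i\langle v,\phi_i\rangle$. The gradient of $\Psi$ is $g_v-f$. Its second derivative in any one coordinate is the variance of a variable with values in $[-1,1]$, so it is at most $1$. Consequently, if $|g_v(x)-f(x)|>\eta$, changing $v(x)$ by $\eta$ with the appropriate sign lowers $\Psi$ by at least $\eta^2/2$.

Start at $v=0$. In stage $j=0,1,\dots$, make such moves with $\eta=2^{-j}$ until $\|g_v-f\|_\infty\leq2^{-j}$. If stage $j$ makes $n_j$ moves, then $\sum_jn_j4^{-j}\leq2\log J$, and in particular every stage ends. At the end of stage $j$ we have $v=2^{-j}w_j$ with $w_j\in\ZZ^Y$ and $\|w_j\|_1\leq\sum_{i\leq j}2^{j-i}n_i$. Therefore
\[
\sum_j4^{-j}\|w_j\|_1\leq\sum_i2^{-i}n_i\sum_{j\geq i}2^{-j}=2\sum_i4^{-i}n_i\leq4\log J.\qedhere
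\]
\end{proof}

\begin{lem}\label{lem:sampling}
There is an absolute constant $C_0$ with the following property. Let $Q$ be a cell, let $\kappa,t\geq1$, and suppose that
\[
\lambda:=\frac{mW^2}{N^2}\geq C_0\,\kappa\big(\log(2\kappa)\log(2W)+t\big).
\]
Then, with probability at least $1-5e^{-t}$, at most $4\lambda$ samples fall in $Q$ and
\begin{equation}\label{sampling}
\|f\|_Q\leq\frac W{\sqrt\kappa}\|f\|_{\Phi_Q}+\frac{24N}{\sqrt m}\|f\|_{\La,Q}\qquad\text{for all }f\in\RR^Q .
\end{equation}
\end{lem}

\begin{proof}
Put $u=\lambda/\kappa$. We take $C_0\geq8$, so that $u\geq8$ and $\lambda\geq2t$. Let $\La'=(\x_1',\dots,\x_m')$ be an independent copy of $\La$. The number $B$ of the $2m$ samples that fall in $Q$ is binomial with mean at most $2\lambda$. Hence
\begin{equation}\label{count}
\PP(B>4\lambda)\leq e^{-4\lambda}\,\EE e^B\leq e^{-4\lambda+2(e-1)\lambda}\leq e^{-\lambda/2}\leq e^{-t}.
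\end{equation}
This deals with the first assertion. We show that \eqref{sampling} fails with probability at most $4e^{-t}$.

\medskip\noindent\textit{Passing to the double sample.}
Suppose that \eqref{sampling} fails for some $f$, and scale $f$ so that $\|f\|_Q=W/\sqrt\kappa$. Then $f\in\operatorname{conv}\Phi_Q$ and $\|f\|_{\La,Q}^2<u/576$. Choose one such $f$ as a function of $\La$. Given $\La$, the variable $\|f\|_{\La',Q}^2$ has mean $u$, and it has variance at most $u$ because $|f|\leq1$. By Chebyshev's inequality it is at least $u/2$ with probability at least $1-4/u\geq1/2$. So the failure probability is at most $2\PP(\mathcal E)$, where
\[
\mathcal E=\Big\{\exists f\in\operatorname{conv}\Phi_Q:\ \|f\|_{\La',Q}^2-144\|f\|_{\La,Q}^2>u/4\Big\}.
\]
Condition on the unordered pairs $\{\x_i,\x_i'\}$, and assume $B\leq4\lambda$. By \eqref{count}, it suffices to bound the conditional probability of $\mathcal E$ by $e^{-t}$.

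\medskip\noindent\textit{A union bound over sets.}
Let $Y$ be the set of points of $Q$ that occur in the pairs, so $|Y|\leq4\lambda$. For $E\subseteq Y$ put $\mu(E)=\#\{i:\x_i\in E\}$ and $\mu'(E)=\#\{i:\x_i'\in E\}$. The orders within the pairs are independent and uniform. A pair contributes the factor $1$, $(e^{1/2}+e^{-3/2})/2$ or $e^{-1}$ to $\EE e^{(\mu'(E)-3\mu(E))/2}$, according as it has zero, one or two members in $E$. Each factor is at most $1$. For fixed $E$ and $\ell$, Markov's inequality gives
\begin{equation}\label{swap}
\PP\big(\mu'(E)>3\mu(E)+2\ell\big)\leq e^{-\ell}.
\end{equation}
Define $g_v$ as in Lemma \ref{lem:descent}, using the functions of $\Phi_Q$ restricted to $Y$. Let $\theta=10^{-4}/\kappa$. For $j\geq0$ and $w\in\ZZ^Y$ set
\[
E_{j,w}=\{x\in Y:|g_{2^{-j}w}(x)|>2\cdot2^{-j}\},\qquad
\ell_{j,w}=\|w\|_1\log\frac1\theta+3\theta|Y|+t+j+1 .
\]
These depend only on the unordered pairs. Since
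\[
\sum_{w\in\ZZ^Y}\theta^{\|w\|_1}=\Big(\frac{1+\theta}{1-\theta}\Big)^{|Y|}\leq e^{3\theta|Y|},
\]
we have $\sum_{j,w}e^{-\ell_{j,w}}\leq e^{-t}$. By \eqref{swap}, with conditional probability at least $1-e^{-t}$,
\begin{equation}\label{allsets}
\mu'(E_{j,w})\leq3\mu(E_{j,w})+2\ell_{j,w}\qquad\text{for all }j\text{ and }w .
\end{equation}

\noindent\textit{Summing over levels.}
Assume \eqref{allsets} and let $f\in\operatorname{conv}\Phi_Q$. Take $w_j$ from Lemma \ref{lem:descent} and write $E_j=E_{j,w_j}$. On $Y$ we have
\[
\{|f|>3\cdot2^{-j}\}\subseteq E_j\subseteq\{|f|>2^{-j}\}.
\]
Every $b\in[0,1]$ satisfies
\[
b^2\leq36\sum_{j\geq0}4^{-j}\,1_{\{b>3\cdot2^{-j}\}},\qquad\sum_{j\geq0}4^{-j}\,1_{\{b>2^{-j}\}}\leq\frac43b^2,
\]
as one sees from the first nonzero term of each sum. It follows that
\begin{align*}
\|f\|_{\La',Q}^2&\leq36\sum_j4^{-j}\mu'(E_j)\leq108\sum_j4^{-j}\mu(E_j)+72\sum_j4^{-j}\ell_{j,w_j}\\
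&\leq144\|f\|_{\La,Q}^2+288\Big(\log J\log\frac1\theta+t\Big)+1152\,\theta\lambda .
\end{align*}
The last term is less than $u/8$ by the choice of $\theta$. Since $J=16W^2$, the middle term is at most $u/8$ when $C_0$ is large enough. So $\mathcal E$ does not occur.
\end{proof}

From now on let $\kappa=384^2s$ and $t=\log(5N^{10})$. If $C_*$ is large enough, \eqref{samples} implies the hypothesis of Lemma \ref{lem:sampling}. There are at most $N^2$ cells. Hence, with probability at least $1-N^{-8}$, both conclusions of that lemma hold on every cell. We fix such a $\La$. This event refers to no patch model and no image, and the rest of the proof is deterministic.

\subsection{Exact recovery and noise case}

One weighted estimate serves both theorems. Its first step is the singular value argument of Oymak, Mohan, Fazel and Hassibi \cite{OMFH}. It uses Mirsky's inequality \cite{Mirsky}, which states that $\sum_i|\sigma_i(\bs A)-\sigma_i(\bs B)|\leq\nuc{\bs A-\bs B}$ for matrices of equal size.

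\begin{lem}\label{lem:weighted}
Let the patch model be $(W,s)$-admissible. Let $\psi_k$ and $\psi_Q$ be positive weights on the groups and on the cells, with $1/2\leq\psi_k/\psi_Q\leq2$ whenever $k\in\cK_Q$. For images $\z^*$ and $\h$, put $\Z_k=\cH_k(\z^*)$ and $\X_k=\cH_k(\h)$, and suppose that
\begin{equation}\label{almostmin}
\sum_k\psi_k\big(\nuc{\Z_k+\X_k}-\nuc{\Z_k}\big)\leq\frac12\sum_k\psi_k\nuc{\X_k}.
\end{equation}
Then
\begin{equation}\label{weighted}
\sum_Q\psi_Q\|\h\|_Q\leq\frac{48MN}{\sqrt m}\sum_Q\psi_Q\|\h\|_{\La,Q}+\frac1{\sqrt{Rc_{\min}}}\sum_k\psi_k\tau_k .
\end{equation}
\end{lem}

\begin{proof}
Write
\begin{gather*}
S_*=\sum_k\psi_k\nuc{\X_k},\qquad S_{\rm F}=\sum_k\psi_k\sqrt{r_k}\,\fro{\X_k},\qquad S_\tau=\sum_k\psi_k\tau_k,\\
S_2=\sum_Q\psi_Q\|c\h\|_Q,\qquad S_\La=\sum_Q\psi_Q\|c\h\|_{\La,Q}.
\end{gather*}

\noindent\textit{Estimation of $S_*$.}
By Mirsky's inequality,
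\begin{align*}
\nuc{\Z_k+\X_k}&\geq\sum_{i\leq r_k}\big(\sigma_i(\Z_k)-\sigma_i(\X_k)\big)+\sum_{i>r_k}\big(\sigma_i(\X_k)-\sigma_i(\Z_k)\big)\\
&\geq\nuc{\Z_k}-2\tau_k+\nuc{\X_k}-2\sqrt{r_k}\,\fro{\X_k}.
\end{align*}
Together with \eqref{almostmin}, this gives
\begin{equation}\label{e1}
S_*\leq4S_{\rm F}+4S_\tau .
\end{equation}

\noindent\textit{Estimation of $S_{\rm F}$.}
We have $\fro{\X_k}=\|\sqrt{c_k}\,\h\|_2\leq\sum_{Q:\,k\in\cK_Q}\|\sqrt{c_k}\,\h\|_Q$. On each cell, Cauchy--Schwarz gives
\[
\sum_{k\in\cK_Q}\sqrt{r_k}\,\|\sqrt{c_k}\,\h\|_Q\leq\sqrt R\,\|\sqrt c\,\h\|_Q\leq\sqrt{R/c_{\min}}\,\|c\h\|_Q .
\]
Using $\psi_k\leq2\psi_Q$ and \eqref{adm}, we obtain
\begin{equation}\label{e2}
S_{\rm F}\leq2\sqrt{R/c_{\min}}\,S_2\leq\frac{2\sqrt s}{DW}S_2 .
\end{equation}

\noindent\textit{Estimation of $S_2$.}
On $Q$ we have $c\h=\sum_{k\in\cK_Q}c_k\h$. Lemma \ref{lem:transfer} therefore yields
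\[
\sum_Q\psi_Q\|c\h\|_{\Phi_Q}\leq12\sum_Q\sum_{k\in\cK_Q}2\psi_k\nuc{\X_k}\leq24DS_* .
\]
Apply \eqref{sampling} to $c\h$ on each cell, with $\sqrt\kappa=384\sqrt s$, and then use \eqref{e1} and \eqref{e2}:
\[
S_2\leq\frac{DW}{16\sqrt s}S_*+\frac{24N}{\sqrt m}S_\La\leq\frac12S_2+\frac{DW}{4\sqrt s}S_\tau+\frac{24N}{\sqrt m}S_\La .
\]
By \eqref{adm}, $DW/\sqrt s\leq\sqrt{c_{\min}/R}$. Hence $S_2\leq\sqrt{c_{\min}/R}\,S_\tau+48Nm^{-1/2}S_\La$. Dividing by $c_{\min}$ and using $c_{\min}\leq c\leq Mc_{\min}$ proves \eqref{weighted}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\h=\z-\z^*$ and take all weights equal to $1$. Since $\z^*$ is feasible and $\z$ is optimal, the left side of \eqref{almostmin} is at most $0$, so Lemma \ref{lem:weighted} applies. Feasibility of both images gives $\sum_Q\|\h\|_{\La,Q}^2\leq4m\delta^2$. There are at most $(2N/W)^2$ cells, so $\sum_Q\|\h\|_{\La,Q}\leq4N\sqrt m\,\delta/W$. Inserting this in \eqref{weighted} gives \eqref{bound}.
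\end{proof}

\subsection{Local recovery}

We compare $\z$ with an image that agrees with $\z^*$ at $\om_0$ and returns slowly to $\z$ away from it. The device is borrowed from exponentially weighted energy estimates for elliptic equations \cite{Agmon}. For $\om_0\in\Om$ and a $W$-local model, put
\[
\varepsilon=\frac1{100},\qquad\psi(\om)=e^{-\varepsilon d(\om,\om_0)/W},\qquad\psi_k=\psi(\ba_k),\qquad\psi_Q=\max_{\om\in Q}\psi(\om).
\]
The next lemma says that, in nuclear norm, multiplication by $\psi$ acts on each group almost as a scalar.

\begin{lem}\label{lem:multiplier}
For every image $\h$ and every $k$,
\[
\nuc{\cH_k(\psi\h)-\psi_k\cH_k(\h)}\leq\tfrac12\psi_k\nuc{\cH_k(\h)} .
\]
\end{lem}

\begin{proof}
For $\bj\in[n]^2$ and $\bl\in\Om_k$, the vector $\bs t=\bj+\bl-\ba_k$ lies in $[2W-1]^2$. The function $\psi$ is a product of functions of one coordinate. Hence, for all $\bs t\in[2W-1]^2$,
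\[
\psi(\beta(\ba_k+\bs t))=\psi_k\,\big(1+g_1(t_1)\big)\big(1+g_2(t_2)\big),
\]
where $g_1(0)=g_2(0)=0$. Let $g$ be either $g_1$ or $g_2$. The map $\beta$ sends consecutive integers to points at distance at most $1$, so $\log(1+g)$ has increments of size at most $\varepsilon/W$. Thus $|g(t+1)-g(t)|\leq e^{2\varepsilon}\varepsilon/W\leq2\varepsilon/W$ and $|g|\leq4\varepsilon$.

Extend $g$ to $\ZZ_L$, where $L=2(2W-1)$, by $g(L-1-t)=g(t)$. Both bounds are preserved. Write $g(t)=\sum_{q\in[L]}b_qe^{2\pi\ii qt/L}$. Then $|b_0|\leq4\varepsilon$, and Parseval's identity for the increments gives
\[
\sum_q|b_q|^2\,|e^{2\pi\ii q/L}-1|^2\leq(2\varepsilon/W)^2 .
\]
Since $\sum_{q=1}^{L-1}|e^{2\pi\ii q/L}-1|^{-2}=(L^2-1)/12\leq4W^2$, Cauchy--Schwarz gives $\sum_{q\neq0}|b_q|\leq4\varepsilon$. So $\sum_q|b_q|\leq8\varepsilon$.

It follows that $(1+g_1)(1+g_2)-1$ is a combination of plane waves in $\bj+\bl$ with coefficient mass at most $(1+8\varepsilon)^2-1<1/2$. Multiplying the $(\bj,\bl)$ entry of a matrix by $e^{\ii\bs\xi\cdot(\bj+\bl)}$ amounts to multiplying the matrix on both sides by diagonal unitary matrices, which preserves the nuclear norm. The triangle inequality completes the proof.
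\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\h=\z-\z^*$, and define $\Z_k$ and $\X_k$ as before. Since $0<\psi\leq1$, the image $\z-\psi\h=(1-\psi)\z+\psi\z^*$ is feasible for \eqref{probinf}. Moreover,
\[
\cH_k(\z-\psi\h)=(1-\psi_k)(\Z_k+\X_k)+\psi_k\Z_k-\big(\cH_k(\psi\h)-\psi_k\X_k\big).
\]
Optimality of $\z$ and Lemma \ref{lem:multiplier} give
\[
\sum_k\nuc{\Z_k+\X_k}\leq\sum_k\Big((1-\psi_k)\nuc{\Z_k+\X_k}+\psi_k\nuc{\Z_k}+\tfrac12\psi_k\nuc{\X_k}\Big),
\]
which is \eqref{almostmin}. If $k\in\cK_Q$, every point of $Q$ is within distance $6W$ of $\ba_k$. So $\psi_k/\psi_Q\in[e^{-6\varepsilon},e^{6\varepsilon}]\subset[1/2,2]$, and Lemma \ref{lem:weighted} applies.

The cell containing $\om_0$ has weight $1$, so the left side of \eqref{weighted} is at least the norm of $\h$ on that cell. On the right side, $|\h|\leq2\delta$ at every sample, and each cell contains at most $4mW^2/N^2$ samples. Hence $Nm^{-1/2}\|\h\|_{\La,Q}\leq4W\delta$ for every $Q$. Finally, only $O(j^2)$ cells come within distance $jW$ of $\om_0$ for $j\geq1$, so $\sum_Q\psi_Q\leq C$. Dividing \eqref{weighted} by $W$ gives \eqref{localbound}.
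\end{proof}

\section{Examples and proof of Proposition \ref{prop:sharp}}\label{sec:examples}

\noindent\textit{(a) A sparse texture that the samples miss.}
Let $n=W$, take the cells themselves as the groups, and set $r_k=p^2$. Then $c\equiv W^2$, $M=1$, $D\leq4$ and $p^2\leq R\leq4p^2$. The model is $W$-local and $(W,64p^2)$-admissible. Let $\bs e$ be the indicator of $p\ZZ^2$, the Dirac comb familiar from lower bounds in Fourier sampling. Each $\cH_k(\bs e)$ has at most $p^2$ distinct columns. Put $T=\lfloor144\Gamma\rfloor+1$.

We construct a nonzero image $\z^*$, supported on at most $(T+2)^2W^2/p^2$ points of $p\ZZ^2$, such that
\begin{equation}\label{violate}
\sum_Q\|\z^*\|_Q>\frac\Gamma{\sqrt{Rc_{\min}}}\sum_k\tau_k .
\end{equation}
If $N/W\leq T+2$, take $\z^*=\bs e$, for which every $\tau_k$ is zero. Otherwise take
\[
\z^*(\om)=\bs e(\om)\chi(\omega_1)\chi(\omega_2),\qquad\chi(t)=\sum_{j=1}^{T+1}\Big(1-\frac{|t-jW|}W\Big)_+ .
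\]
Here $\chi=1$ on $[W,(T+1)W]$, so the left side of \eqref{violate} is at least $T^2W/p$.

The group $W\bq+[W]^2$ reads the periodic extension of $\z^*$ on $W\bq+[2W-1]^2$. In coordinate $i$, only the tents centered at $q_iW$, $(q_i+1)W$ and $(q_i+2)W$ can be nonzero there. So its matrix vanishes unless $q_1,q_2\in\{-1,\dots,T+1\}$ modulo $N/W$, and it equals the matrix of $\bs e$ if $q_1,q_2\in\{1,\dots,T-1\}$. At most $(T+3)^2-(T-1)^2\leq16T$ groups therefore have $\tau_k\neq0$.

The comb is an average of plane waves. Each tent is a superposition of plane waves of mass $1$, because the Fej\'er kernel is nonnegative. The patch matrix of a plane wave has rank one and nuclear norm $W^2$. Each group sees at most nine products of tents, so $\tau_k\leq\nuc{\cH_k(\z^*)}\leq9W^2$. As $\sqrt{Rc_{\min}}\geq pW$, the right side of \eqref{violate} is at most $144\Gamma TW/p<T^2W/p$. This proves \eqref{violate}.

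If $\La$ misses the support of $\z^*$, then $\y=0$ and the solution is $\z=0$, so \eqref{violate} is the claimed failure. The support occupies a fraction $\vartheta\leq\min\{1/4,(T+2)^2W^2/(p^2N^2)\}$ of $\Om$. It is missed with probability $(1-\vartheta)^m\geq e^{-2\vartheta m}$, which is at least $1/N$ if $c_\Gamma=1/(128(T+2)^2)$.

\medskip\noindent\textit{(b) A constant offset.}
Take $\z^*=\delta\bs1$ and $\y=0$. All patch matrices have rank at most one, $\|\cP_\La\z^*-\y\|_2=\sqrt m\,\delta$, and the solution is $\z=0$.

\medskip\noindent\textit{(c) Groups that align missing pixels.}
At least $N^2/2$ pixels are unobserved. Since $(2n-1)^2N_p<N^2/2$, we can greedily select a set $S$ of $N_p$ unobserved pixels whose pairwise $\ell_\infty$ distances on the torus are at least $n$. The sets $S-\bj$ with $\bj\in[n]^2$ are disjoint. Take them as groups, and split the remaining positions arbitrarily into groups of size $N_p$. Every position is used once, so $M=1$. For $\z^*=\bs1$ every patch matrix is the all-ones matrix, so all ranks equal one and $\nu=1$.

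Let $\z$ equal $0$ on $S$ and $1$ elsewhere. It has the same samples as $\z^*$. Its matrix for the group $S-\bj$ is the all-ones matrix with row $\bj$ replaced by zeros, which has nuclear norm $\sqrt{(n^2-1)N_p}<\sqrt{n^2N_p}$. The patches of the other groups contain no pixel of $S$. So $\z$ has a strictly smaller objective than $\z^*$. \qed

\section{Conclusion and future works}\label{sec:conclusion}

Low rank patch matrix completion admits a restoration guarantee without incoherence, for small as well as large patches, and for groups chosen from the data. The guarantee is stable under noise and under departures from low rank, and it is local when the groups are.

Several questions remain. For large windows our upper and lower bounds differ by a factor of at most $O(\log(2s))$. This factor enters only through Lemma \ref{lem:sampling}, so a sharper Fourier sampling inequality would carry over directly to both theorems. We have not determined the best dependence of the noise term on $M$, and the absolute constants are far too large to predict performance at practical image sizes. Finally, our bounds are expressed through the tails $\tau_k$ of whichever groups are used. We do not prove that block matching finds groups with small tails, which would require a model of the image beyond the one studied here.

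\end{document}
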